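# Limits of Extrapolation Estimation for Logistic Regression with Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** For logistic regression with a covariate subject to normal error of standard deviation $\sigma$, this paper determines how accurately the slope $\beta$ can be estimated from the naive maximum likelihood fits when every extrapolation rule is allowed. For the simulation-free (EX) curve, computed with high but finite precision, the optimal rate is
$$n^{-1/2}+\exp\Big\{-\frac{(\pi+o(1))\sqrt{\log n}}{|\beta|\sigma}\Big\}.$$
Root-$n$ extrapolation therefore has a sharp threshold at $|\beta|\sigma\sqrt{\log n}=2\pi$. At a fixed $\sigma$ no rule attains any polynomial rate, although root-$n$ estimators exist. Below the threshold, a polynomial extrapolant of logarithmic degree is asymptotically equivalent to the error-free estimator, a result we prove for general analytic estimating functions. We also show that the simulation step of classical SIMEX has a statistical cost. With $n^{o(1)}$ simulated data sets, every rule loses a power of $n$ against EX when $\sigma\sqrt{\log n}$ has a finite positive limit.

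## 1. Introduction

The simulation extrapolation (SIMEX) method of Cook and Stefanski (1994) corrects for measurement error using only the software that would be used without it. Suppose a covariate $X$ is observed as $Z=X+U$, where $U\sim N(0,\sigma^2)$ is independent of $X$ and of the response $Y$, and $\sigma$ is known. For each $\lambda$ in a grid, one generates $B$ sets of pseudo-data $Z_i(\lambda)=Z_i+\sqrt\lambda V_i$ with independent $V_i\sim N(0,\sigma^2)$, fits the model to each set, and averages the fits. The resulting curve is extrapolated to $\lambda=-1$.

The root-$n$ theory of Carroll et al. (1996) is centered at the true parameter only if the extrapolation function is correctly specified. The same qualification applies to the nonparametric and semiparametric theories of Carroll et al. (1999) and Apanasovich et al. (2009), and to more recent work (Spicker et al., 2021; Shaw and Shepherd, 2026). Without it, one appeals to small $\sigma$, since a polynomial extrapolant of fixed degree reduces the bias to a fixed power of $\sigma$ (Cook and Stefanski, 1994; Staudenmayer and Ruppert, 2004). Root-$n$ inference then requires $\sigma$ to decrease as a power of $n$. The corrected moments of Evdokimov and Zeleneev (2026), which do not need normal errors, likewise assume $\sigma=o(n^{-1/(2K+2)})$ for a fixed order $K$.

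Song, Ayub and Shi (2021) removed the simulation step by taking the conditional expectation of the target function in place of the estimator. They called this the EX algorithm and developed it for local linear regression; see Ayub et al. (2022) for parametric models. They presented the gain as computational, and observed that the true extrapolation function remains unknown. Their work raises two questions. Could a better extrapolant, possibly chosen from the curve itself, make the root-$n$ theory valid? And does removing the simulation change what extrapolation can achieve?

In this paper we answer both questions for logistic regression. The EX target function shows that the whole curve depends on the responses through only two numbers. This leads to a lower bound for all extrapolation rules, which we match up to the constant in the exponent (Theorem 5.1). At a fixed $\sigma$, the answer to the first question is no. On the other hand, polynomial extrapolation of the EX curve is root-$n$ consistent and asymptotically normal for $\sigma$ as large as a sharp constant times $(\log n)^{-1/2}$ (Theorem 4.1). Classical SIMEX with $n^{o(1)}$ simulations cannot do this (Theorem 5.2), so the answer to the second question is yes.

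Several ingredients come from earlier work. Stefanski (1989) showed that the poles of the logistic function rule out a corrected score. Stefanski and Cook (1995) and Novick and Stefanski (2002) connected extrapolation with complex variables. Frequency truncation of a target function is due to Taupin (2001) and Butucea and Taupin (2008), where rates of the form $\exp(-c\sqrt{\log n})$ arise as upper bounds for estimators using the full data. Oscillating perturbations are the standard tool for deconvolution lower bounds (Carroll and Hall, 1988; Fan, 1991). Extrapolation of analytic functions by polynomials of logarithmic degree is studied by Demanet and Townsend (2019). Our lower bounds differ from those in deconvolution in that the data distinguish the two competing models easily. Only the curves fail to do so.

## 2. Motivating Examples

We compare two ways of fitting the model
$$P(Y=1\mid X)=H(\alpha+\beta X),\qquad H(w)=\frac1{1+e^{-w}},\qquad Z=X+U, \tag{2.1}$$
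from an i.i.d. sample $\mathbf D=(Y_i,Z_i)_{i=1}^n$. A generic parameter value is written $\theta=(a,b)^T$, and $X$ is assumed to be nondegenerate with a finite exponential moment.

### 2.1. Exponential loss

Suppose the error-free fit minimizes $\sum_i\exp\{-(2Y_i-1)(a+bX_i)/2\}$. Replacing $X_i$ by $Z_i(\lambda)$ and conditioning on $\mathbf D$ gives
$$e^{\lambda b^2\sigma^2/8}\sum_{i=1}^n\exp\{-(2Y_i-1)(a+bZ_i)/2\}.$$
At $\lambda=-1$ this has the same mean as the error-free target, and that mean has a nondegenerate minimum at $(\alpha,\beta)$. A local minimizer is therefore root-$n$ consistent for every fixed $\sigma$. Estimators of this kind are known (Huang and Wang, 2001; Chen et al., 2015), as is the conditional score of Stefanski and Carroll (1987). The model itself is thus no obstacle to the root-$n$ rate.

### 2.2. Maximum likelihood

Standard software maximizes the likelihood. The EX target function is then
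$$S^T\theta-\sum_{i=1}^nE\big[\log\{1+e^{a+bZ_i(\lambda)}\}\mid Z_i\big],\qquad S=\sum_{i=1}^nY_i(1,Z_i)^T. \tag{2.2}$$
For every $\lambda$, its maximizer is a function of $Z_1,\dots,Z_n$ and $S$. Put $h(x;\theta)=(1,x)^TH(a+bx)$. The true parameter solves $Eh(X;\theta)=ES/n$, so an extrapolation rule must in effect estimate $Eh(X;\theta)$ from the $Z_i$. This is a deconvolution problem, and its difficulty is governed by the distance $\pi/|\beta|$ from the real line to the poles of $H(\alpha+\beta z)$.

## 3. Extrapolation Estimation Procedure via Polynomials of Growing Degree

The procedure applies to a general estimating function $\psi(y,x;\theta)\in\mathbb R^p$ with $E\psi(Y,X;\theta_0)=0$, $\theta_0\in\mathbb R^p$. Here $X$ is univariate and $Y$ may include error-free covariates. The EX curve $\hat\theta(\lambda)$ solves
$$\frac1n\sum_{i=1}^nE[\psi(Y_i,Z_i(\lambda);\theta)\mid\mathbf D]=0. \tag{3.1}$$

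---

**EX Algorithm with Growing Degree**

1. Fix $\Lambda\ge1$. Set $K=\lfloor\Lambda\log n/\log4\rfloor$ and $\lambda_k=\Lambda(1+k/K)$, $k=1,\dots,K$.
2. Compute $\hat\theta(\lambda_k)$ from (3.1).
3. Evaluate the interpolating polynomial at $-1$:
$$\hat\theta_{\rm EX}=\sum_{k=1}^Kc_k\hat\theta(\lambda_k),\qquad c_k=\prod_{l\ne k}\frac{1+\lambda_l}{\lambda_l-\lambda_k}.$$

---

The weights satisfy
$$\sum_{k=1}^K|c_k|\le\sum_{k=1}^K\frac{(3K)^{K-1}}{(k-1)!(K-k)!}\le(6e)^K. \tag{3.2}$$
It is therefore enough to solve (3.1) to $O(\log n)$ digits. Weights of this size would amplify Monte Carlo error severely. The sampling error of the EX curve behaves differently, because it is analytic in $\lambda$.

## 4. Asymptotic Theory of EX Algorithm

Throughout, $\sigma=\sigma_n>0$ is bounded and may depend on $n$, and
$$T_n=\sqrt{\log n}/\sigma .$$
We use two regularity conditions, the first of which involves a number $d>0$.

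**C1.** For each $d_1<d$ there are $r>0$, an integer $q\ge0$ and a function $m$ with $Em^2(Y)(1+|X|)^{2q}<\infty$ such that the following holds. The function $\psi(y,z;\theta)$ extends holomorphically to $|\operatorname{Im}z|<d_1$, $\|\theta-\theta_0\|<r$, and its norm there is at most $m(y)(1+|z|)^q$.

**C2.** The matrix $A=E\,\partial_\theta\psi(Y,X;\theta_0)$ is invertible.

For the logistic score with $\beta\ne0$, C1 holds with $d=\pi/|\beta|$. Indeed, for small $r$, we have $|\operatorname{Re}(a+bz)|\ge1$ when $|\operatorname{Re}z|$ is large, and otherwise $|\operatorname{Im}(a+bz)|$ is bounded by a constant below $\pi$.

In the next theorem $\hat\theta(\lambda)$ is the root of (3.1) near $\theta_0$. It exists and is unique with probability tending to one.

**Theorem 4.1.** *Assume C1 and C2, and let $0<d'<d$. There are $\Lambda_0$ and $s_0>0$ such that, for fixed $\Lambda\ge\Lambda_0$ and $\Lambda\sigma^2\le s_0$,*
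$$\hat\theta_{\rm EX}-\theta_0=O_p\big(n^{-1/2}+e^{-d'T_n}\big). \tag{4.1}$$
*This holds uniformly over models sharing the constants in C1 and a bound on $\|A^{-1}\|$. For a fixed model, if also $\limsup\sigma\sqrt{\log n}<2d'$, then*
$$\sqrt n(\hat\theta_{\rm EX}-\theta_0)=-\frac1{\sqrt n}\sum_{i=1}^nA^{-1}\psi(Y_i,X_i;\theta_0)+o_p(1). \tag{4.2}$$

The right side of (4.2) is the usual expansion of the estimator computed from the unobserved $X_i$. Thus $\hat\theta_{\rm EX}$ is asymptotically normal with the error-free covariance matrix, and no form of the extrapolation function has been assumed. The next section shows that the constant $2d$ cannot be improved.

## 5. Arbitrary Extrapolation Functions

We return to maximum likelihood in model (2.1). Fix $\theta_*=(\alpha_*,\beta_*)^T$ with $\beta_*\ne0$, a distribution $F_*$ with $\int e^{c|x|}dF_*<\infty$ for some $c>0$, and $\eta\in(0,1]$. Let $\mathcal P_n$ consist of the models with
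$$\|(\alpha,\beta)^T-\theta_*\|\le1/\log n,\qquad X\sim(1-\eta)F_*+\eta G,$$
where $G$ has a density bounded by $e^{-|x|}$. This is an arbitrarily small neighborhood of a given model. Put $d=\pi/|\beta_*|$. So that all fits exist, we maximize over a fixed, sufficiently large closed disc $\Theta$ centered at the origin.

### 5.1. The EX curve

A *report with tolerance $\tau_n$* is any possibly randomized function of the data that is within $\tau_n$ of the curve at every grid point. An *extrapolation rule* consists of a finite grid in $[0,n/\sigma^2]$, of any size, and a measurable function $\hat\beta$ of the report. It may depend on $n$, $\sigma$ and $\mathcal P_n$. Suprema below are over models in $\mathcal P_n$ and over reports.

**Theorem 5.1.** *Let $0<d'<d<d''$.*

*(i) If $\tau_n\ge e^{-o(n)}$, every extrapolation rule for the EX curve satisfies*
$$\liminf_{n\to\infty}\ \sup P\big(|\hat\beta-\beta|\ge e^{-d''T_n}\big)\ge1/2 .$$

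*(ii) If $\tau_n\le\exp(-\log^{10}n)$, some rule satisfies $\hat\beta-\beta=O_p(n^{-1/2}+e^{-d'T_n})$, uniformly over models and reports.*

Part (i) allows the rule to read $o(n)$ digits of each value. We do not allow infinitely many, since the $Z_i$ and the exact real number $\sum Y_iZ_i$ almost surely encode all the responses.

Together with the usual parametric bound $n^{-1/2}$, Theorem 5.1 gives the rate in the abstract. Root-$n$ extrapolation is possible if $\limsup|\beta_*|\sigma\sqrt{\log n}<2\pi$, and impossible if $\liminf|\beta_*|\sigma\sqrt{\log n}>2\pi$.

### 5.2. The classical SIMEX curve

Now consider the classical algorithm with independent pseudo-errors on a grid $0=\lambda_0<\lambda_1<\dots<\lambda_K$. Assume that $K\le n^{o(1)}$, that $\lambda_1\ge n^{-o(1)}$, and that $\lambda_K\sigma^2$ is bounded.

**Theorem 5.2.** *Let $\sigma\sqrt{\log n}\to\kappa\in(0,\infty]$. Suppose that either*

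*(a) $B\le n^{o(1)}$, and $\hat\beta$ is a measurable function of the exact naive fit and the $KB$ exact pseudo-data fits; or*

*(b) $1\le B\le\infty$ is arbitrary, and $\hat\beta$ is a measurable function of a report of the averaged curve with tolerance $\tau_n\ge n^{-1/2-o(1)}$.*

*Then, for every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \sup P\big(|\hat\beta-\beta|\ge n^{-e(\kappa)-\epsilon}\big)\ge1/2,\qquad e(\kappa)=\frac d{d+\sqrt{d^2+\kappa^2}},\quad e(\infty)=0 .$$

Case (a) makes no assumption on numerical precision. For $0<\kappa<\infty$, the algorithm of Section 3 comes arbitrarily close to the exponent $\min(1/2,d/\kappa)$, which is strictly larger than $e(\kappa)$.

## 6. Discussion

The results separate three sources of information about $\beta$. The table gives the exponent $e$ in the rate $n^{-e+o(1)}$. Its last column includes every fixed $\sigma$.

| $\kappa/d$ | $1/2$ | $1$ | $2$ | $4$ | $\infty$ |
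|---|---|---|---|---|---|
| Full data | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| EX curve, best rule | 0.5 | 0.5 | 0.5 | 0.25 | 0 |
| SIMEX with $n^{o(1)}$ fits, upper limit | 0.472 | 0.414 | 0.309 | 0.195 | 0 |

At a fixed error variance, the assumption of an exact extrapolant in the root-$n$ theory cannot be removed by choosing a better extrapolant. To regain that rate one must return to the data, restrict the distribution of $X$, or change the target function as in Section 2.1. Bounding finitely many derivatives of the density of $X$ does not remove the obstruction, because the perturbation in Lemma 7.4 tends to zero with all its derivatives.

The threshold also suggests why the obstruction can go unnoticed. Read literally, it is reached at $n\approx10^{17}$ when $|\beta|\sigma=1$, but at $n\approx2\times10^4$ when $|\beta|\sigma=2$. Our results are asymptotic, and we have not studied finite-sample performance.

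The lower bounds are proved only for the logistic likelihood with one covariate, and we do not claim that $e(\kappa)$ is attainable. When $\sigma$ is not small, the rule in Theorem 5.1(ii) involves a search and serves only to identify the optimal rate.

## 7. Appendix

Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. We write $\xi$ for an independent standard normal variable, $\phi(x;\mu,s)$ for the $N(\mu,s)$ density, and TV for total variation distance. The proof of Theorem 4.1 uses two lemmas.

**Lemma 7.1.** *Let $\Psi$ be holomorphic and bounded on a ball $\mathcal B\subset\mathbb C^p$ centered at a real point $\theta_0$, with $\Psi(\theta_0)=0$ and $A=\Psi'(\theta_0)$ real and invertible. There are $\varepsilon_0,r_1,C$, depending only on the radius, $\|\Psi\|_\infty$ and $\|A^{-1}\|$, with the following property. Every holomorphic $\Phi$ with $\|\Phi-\Psi\|_\infty\le\varepsilon_0$ has exactly one zero $\theta_\Phi$ within $r_1$ of $\theta_0$, and for two such functions*
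$$\|\theta_\Phi-\theta_{\tilde\Phi}\|\le C\|\Phi-\tilde\Phi\|_\infty,\qquad\|\theta_\Phi-\theta_0+A^{-1}\Phi(\theta_0)\|\le C\|\Phi-\Psi\|_\infty^2 .$$
*The zero inherits holomorphic dependence on a parameter, and it is real if $\Phi$ is real at real points.*

*Proof.* By Cauchy's estimates, for small $r_1$ and then small $\varepsilon_0$, the map $\theta\mapsto\theta-A^{-1}\Phi(\theta)$ is a contraction with constant $1/2$ of the closed ball of radius $r_1$. Its iterates from $\theta_0$ converge uniformly, which gives every assertion except the second inequality. That one follows by expanding $\Phi(\theta_\Phi)=0$ about $\theta_0$. ∎

Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(\omega-j)=1$. For $v\in\mathbb C$ define
$$k_{j,v}(u)=\frac1{2\pi}\int\chi(\omega-j)e^{-v\omega^2/2+i\omega u}d\omega,\qquad\psi_{j,v}(y,z;\theta)=\int k_{j,v}(u)\psi(y,z-u;\theta)\,du .$$
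These functions are entire in $v$, and $E\psi_{j,v}(y,z+U;\theta)=\psi_{j,v+\sigma^2}(y,z;\theta)$.

**Lemma 7.2.** *Assume C1, and fix $d_1<d$ and $\bar v<\infty$. For $|v|\le\bar v$, real $z$, and $\theta$ in a complex ball $\mathcal B$ about $\theta_0$,*
$$\|\psi_{j,v}(y,z;\theta)\|\le Cm(y)(1+|z|)^qe^{-d_1|j|}\max_{|\omega-j|\le1}|e^{-v\omega^2/2}| .$$
*For real $v\ge0$, $\sum_j\psi_{j,v}(y,z;\theta)=E\psi(y,z+\sqrt v\,\xi;\theta)$.*

*Proof.* Take $d_0\in(d_1,d)$, apply C1 on a strip of half-width greater than $d_0$, and move the $u$-integral to $\operatorname{Im}u=d_0\operatorname{sgn}j$. On this line, $q+2$ integrations by parts in $\omega$ give
$$|k_{j,v}(u)|\le C(1+|j|)^{q+2}(1+|u|)^{-q-2}e^{-d_0|j|}\max_{|\omega-j|\le1}|e^{-v\omega^2/2}| .$$
The bound follows. The series identity holds for tempered distributions because the functions $\chi(\cdot-j)$ sum to one, and it holds pointwise because the series converges locally uniformly. ∎

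*Proof of Theorem 4.1.* Write $T=T_n$, so that $\sigma^2T^2=\log n$. Fix $d'<d_3<d_2<d_1<d$ and $0<\bar v<d_1-d_2$, and take $s_0\le\min(1,\bar v/16)$. Put $v=\lambda\sigma^2$, $s=v+\sigma^2$, $\Psi(\theta)=E\psi(Y,X;\theta)$, and
$$\Psi_j(s,\theta)=E\psi_{j,s}(Y,X;\theta),\qquad\Delta_j(v,\theta)=\frac1n\sum_{i=1}^n\psi_{j,v}(Y_i,Z_i;\theta)-\Psi_j(s,\theta).$$

The function $e^{vj^2/2}\Delta_j$ is holomorphic and is an average of centered i.i.d. terms. By Lemma 7.2, its expected norm is at most $Cn^{-1/2}e^{-(d_1-\bar v)|j|}$ at each point of $\{|v|\le\bar v\}\times\mathcal B$. By the mean value property, the same holds for its expected supremum after both radii are halved. Summing over $j$, we obtain a random variable $\zeta_n$ with $E\zeta_n\le C$ such that
$$\|\Psi_j\|\le Ce^{-d_2|j|-j^2\operatorname{Re}s/2},\qquad\|\Delta_j\|\le\zeta_nn^{-1/2}e^{-d_2|j|-j^2\operatorname{Re}v/2} \tag{7.1}$$
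for all $j$, all $|s|,|v|\le\bar v/2$, and all $\theta$ in the smaller ball.

Let $\delta=\min\{2,2d_3/(\sigma^2T)\}$, and consider the discs
$$\mathcal D_0=\{|\lambda-2\Lambda|\le2\Lambda\},\qquad\mathcal D_1=\{|\lambda-2\Lambda|\le2\Lambda+1+\delta\}.$$
On both, $|s|,|v|\le8s_0$. Let $\Phi=\sum_j(\Psi_j+\Delta_j)$, which is the left side of (3.1) for real $\lambda\ge0$, and let $\Phi^T$ be the sum over $|j|\le T$.

On $\mathcal D_1$ we have $\operatorname{Re}s\ge-2d_3/T$. Hence, for $|j|\le T$,
$$\|\Psi_j\|\le Ce^{-(d_2-d_3)|j|},\qquad\|\Delta_j\|\le\zeta_ne^{-(d_2-d_3)|j|}\,n^{-1/2}e^{\sigma^2j^2/2}.$$
The factor $n^{-1/2}e^{\sigma^2j^2/2}$ is at most one and tends to zero for fixed $j$. Also $\|\Psi_j(s,\theta)-\Psi_j(0,\theta)\|\le C_js_0$ for fixed $j$. For small enough $s_0$, it follows that $\|\Phi^T-\Psi\|_\infty\le\varepsilon_0/2$ throughout $\mathcal D_1$, with probability tending to one.

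On $\mathcal D_0$ we have $\operatorname{Re}v\ge0$, and $e^{-\sigma^2j^2/2}\le n^{-1/2}$ for $|j|>T$. So (7.1) gives $\|\Phi-\Phi^T\|_\infty\le C(1+\zeta_n)n^{-1/2}e^{-d_2T}$ there. Lemma 7.1 now provides bounded zeros $\hat\theta(\lambda)$ of $\Phi$ on $\mathcal D_0$ and $\tilde\theta(\lambda)$ of $\Phi^T$ on $\mathcal D_1$. They are continuous on these discs and holomorphic inside, and
$$\sup_{\mathcal D_0}\|\hat\theta-\tilde\theta\|=O_p(n^{-1/2}e^{-d_2T}). \tag{7.2}$$

Write $\mathcal Lf=\sum_kc_kf(\lambda_k)$ and $w(\lambda)=\prod_k(\lambda-\lambda_k)$. The function $w(-1)f(\lambda)/\{w(\lambda)(\lambda+1)\}$ has residue $-c_kf(\lambda_k)$ at $\lambda_k$ and residue $f(-1)$ at $-1$. Integrate it around each of the two circles. In both cases the leftmost point of the circle is a nearest point to every node, so
$$\|\mathcal Lf\|\le2\Lambda\prod_k\frac{1+\lambda_k}{\lambda_k}\sup_{\mathcal D_0}\|f\|,\qquad\|\mathcal Lf-f(-1)\|\le\frac{2\Lambda+3}\delta\prod_k\frac{1+\lambda_k}{1+\delta+\lambda_k}\sup_{\mathcal D_1}\|f\| .$$
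The choice of $K$ gives $\frac12\log n-2\le\sum_k\lambda_k^{-1}\le\frac12\log n$. The first product is therefore at most $\sqrt n$, and the second is at most
$$C\exp\Big\{-\frac\Lambda{\Lambda+3}\min(\log n,d_3T)\Big\}.$$
Moreover $\delta^{-1}\le C\sqrt{\log n}\le CT$. Choose $\Lambda_0$ with $\Lambda_0/(\Lambda_0+3)>\max(1/2,d'/d_3)$. Applying the first inequality to $\hat\theta-\tilde\theta$, using (7.2), and the second to $\tilde\theta$, we get
$$\hat\theta_{\rm EX}=\tilde\theta(-1)+O_p(e^{-d'T})+o_p(n^{-1/2}). \tag{7.3}$$

At $\lambda=-1$,
$$\Phi^T-\Psi=\sum_{|j|\le T}\Delta_j(-\sigma^2,\theta)-\sum_{|j|>T}\Psi_j(0,\theta).$$
By convexity, $e^{-d_3|j|+\sigma^2j^2/2}\le\max(1,\sqrt ne^{-d_3T})$ for $|j|\le T$. Hence (7.1) gives $\|\Phi^T-\Psi\|_\infty=O_p(n^{-1/2}+e^{-d_3T})$. Lemma 7.1 and (7.3) prove (4.1).

Finally, let $\limsup\sigma\sqrt{\log n}<2d'$. Then $e^{-d'T}=o(n^{-1/2})$, $\sigma\to0$, and $\sigma^2j^2/2\le d'|j|$ for $|j|\le T$. By Lemma 7.2 and dominated convergence,
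$$\sum_{|j|\le T}\psi_{j,-\sigma^2}(Y,X+\sigma\xi;\theta_0)\to\psi(Y,X;\theta_0)\quad\text{in }L_2 .$$
The mean of the left side is $O(e^{-d_2T})$. Thus, at $\lambda=-1$, $\Phi^T(\theta_0)=n^{-1}\sum_i\psi(Y_i,X_i;\theta_0)+o_p(n^{-1/2})$. The second inequality of Lemma 7.1 and (7.3) give (4.2). ∎

The remaining proofs concern model (2.1). We use the following consequence of the first-order conditions. If $\ell$ has Hessian at most $-\gamma I$ on $\Theta$, and $\hat\theta$, $\hat\theta'$ maximize $\ell$ and a differentiable function $\ell'$ over $\Theta$, then
$$\gamma\|\hat\theta-\hat\theta'\|\le\|\nabla\ell(\hat\theta')-\nabla\ell'(\hat\theta')\| . \tag{7.4}$$

**Lemma 7.3.** *Let $W_i$ be $X_i$ plus independent centered normal noise of bounded variance. Uniformly over $\mathcal P_n$, with probability at least $1-Ce^{-cn}$, the following hold on $\Theta$.*

*(i) The log-likelihood of $(Y_i,W_i)_{i=1}^n$ has Hessian at most $-cnI$.*

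*(ii) For all $0\le\lambda\sigma^2\le n$, the function (2.2) has Hessian at most $-I$. Its maximizer is thus a $1$-Lipschitz function of $S\in\mathbb R^2$.*

*Proof.* Put $Q(x)=(1,x)^T(1,x)$. The law $G$ has density at most one and gives mass at least $0.7$ to $[-2,2]$. Hence $EQ(X)1\{|X|\le2\}\ge cI$, and by symmetry of the noise $EQ(W)1\{|W|\le3\}\ge cI$. Hoeffding's inequality gives $\sum_iQ(W_i)1\{|W_i|\le3\}\ge cnI$ with the stated probability. Since $H'$ is bounded below on compact sets, (i) follows.

For (ii), apply the last matrix inequality to the $Z_i$, and restrict the expectations in the Hessian of (2.2) to $|\sqrt\lambda V_i|\le1$. This event has probability at least $cn^{-1/2}$, so the Hessian is at most $-c\sqrt nI$. The Lipschitz property follows from (7.4). ∎

Let $P_0$ be the model with parameter $\theta_*$ in which $G$ has density $e^{-|x|}/2$, and let $F_0$ be its covariate law.

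**Lemma 7.4.** *Fix $\epsilon,M>0$. For all large $T$ there are $x_T\in[0,2\pi/T]$ and $\theta_1=(\alpha_1,\beta_1)^T$ with the following properties. Let $P_1$ have parameter $\theta_1$ and covariate law $dF_1=dF_0+\nu\,dx$, where*
$$\nu(x)=e^{-\epsilon T}\phi(x;x_T,M)\sin\{T(x-x_T)\}.$$
*Then*
$$E_0[Y(1,X)]=E_1[Y(1,X)],\qquad|\beta_1-\beta_*|\asymp\|\theta_1-\theta_*\|\asymp e^{-(d+\epsilon)T}, \tag{7.5}$$
*and $P_1\in\mathcal P_n$ if $T\ge c\sqrt{\log n}$. With $T^{(s)}=TM/(M+s)$, the convolution of $\nu$ with $N(0,s)$ is*
$$\nu_s(z)=e^{-\epsilon T-sTT^{(s)}/2}\,\phi(z;x_T,M+s)\sin\{T^{(s)}(z-x_T)\}. \tag{7.6}$$

*Proof.* We have $\int\nu=0$, and $|\nu(x)|\le\eta e^{-|x|}/4$ for large $T$. So $F_1$ is an admissible covariate law. Formula (7.6) is a normal integral.

The only pole of $H(\alpha_*+\beta_*z)$ in $0\le\operatorname{Im}z\le2d$ is $z_*=-\alpha_*/\beta_*+id$, with residue $1/\beta_*$. Moving the contour to $\operatorname{Im}z=2d$ shows that $g=\int h(x;\theta_*)\nu(x)dx$ satisfies
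$$e^{\epsilon T}g=\operatorname{Im}\Big[\frac{2\pi i}{\beta_*}(1,z_*)^T\phi(z_*;x_T,M)e^{iT(z_*-x_T)}\Big]+O(e^{-2dT}).$$
Let $\mathcal M_l(\theta)=\int h(x;\theta)dF_l(x)$, and let $J=\mathcal M_0'(\theta_*)$, which is positive definite. The second coordinate of $J^{-1}(1,z_*)^T$ has imaginary part $d(J^{-1})_{22}\ne0$. As $x_T$ runs over $[0,2\pi/T]$, the factor $e^{-iTx_T}$ covers the unit circle, while $\phi(z_*;x_T,M)$ converges uniformly to a nonzero limit. We can therefore choose $x_T$ so that $|(J^{-1}g)_2|\asymp\|g\|\asymp e^{-(d+\epsilon)T}$.

Since $\mathcal M_1\to\mathcal M_0$ with two derivatives, the inverse function theorem gives $\theta_1=\theta_*-J^{-1}g+o(\|g\|)$ with $\mathcal M_1(\theta_1)=\mathcal M_0(\theta_*)$. This is (7.5), and it implies $\|\theta_1-\theta_*\|\le1/\log n$ when $T\ge c\sqrt{\log n}$. ∎

The next lemma shows that $o(n)$ digits of $S$ reveal no more than its normal approximation does. Its second moment argument is familiar for subset sums (Impagliazzo and Naor, 1996) and Gaussian projections (Reeves, 2017).

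**Lemma 7.5.** *Let $Z_1,\dots,Z_N$ be standard normal and $Y_1,\dots,Y_N$ be Bernoulli$(1/2)$, all independent. Let $e^{-o(N)}\le\tau\le1$, and let $\mu_Z$ be the conditional law of $(\sum Y_i,\sum Y_iZ_i+\tau\xi)$ given the $Z_i$. For nonrandom $D\in\mathbb Z\times\mathbb R$ with $\|D\|=o(\sqrt N)$, the expected TV distance between $\mu_Z$ and its translate by $D$ tends to zero.*

*Proof.* Condition on $k=\sum Y_i$, which lies in $[N/3,2N/3]$ with probability tending to one. Put $R=\sum(Y_i-k/N)Z_i+\tau\xi$. After averaging over the $Z_i$, its law is $N(0,w)$ with $w=k(N-k)/N+\tau^2$.

Form $R'$ from the same $Z_i$ and independent copies $Y_i'$, $\xi'$ with $\sum Y_i'=k$. Given both sets of responses, $(R,R')$ is bivariate normal with correlation $\rho=(\sum Y_iY_i'-k^2/N)/w$. Its density $f_\rho$ satisfies $\int f_\rho(t,t)/\phi(t;0,w)\,dt=(1-\rho)^{-1}$. Hence the conditional density $f_Z$ of $R$ given the $Z_i$ satisfies
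$$E\int\frac{f_Z(t)^2}{\phi(t;0,w)}dt=E\frac1{1-\rho}.$$
Hoeffding's inequality for sampling without replacement gives $P(|\rho|>t)\le2e^{-cNt^2}$. Also $(1-\rho)^{-1}\le1+N/\tau^2=e^{o(N)}$. The right side therefore tends to one, uniformly in $k$, so the expected chi-square divergence tends to zero.

Since $4w/N\to1$ in probability, $\mu_Z$ is within expected TV distance $o(1)$ of the law of $(k,k\bar Z+\sqrt N\xi/2)$, with $k$ binomial. Translation by $D$ moves this law by at most $C(|D_1|+|D_2-D_1\bar Z|)/\sqrt N$, whose mean tends to zero. ∎

*Proof of Theorem 5.1(i).* We may assume $\tau_n\le1$. Choose $\epsilon$ with $(d+\epsilon)(1+\epsilon)<d''$, and $M$ with $(1+\epsilon)M\ge M+\sigma^2$ for all $n$. Apply Lemma 7.4 with $T=(1+\epsilon)T_n$. Then $|\beta_1-\beta_*|\ge2e^{-d''T_n}$. It suffices to find a report whose laws under $P_0$ and $P_1$ are at TV distance $o(1)$, since the two error probabilities then sum to at least $1-o(1)$.

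Let $\tilde S=S+(0,\tau_n\xi/n)^T$. Report the maximizers of (2.2) with $\tilde S$ in place of $S$ if they are within tolerance, and the exact curve otherwise. By Lemma 7.3, the second case has probability $o(1)$. So it is enough to compare the laws of $(Z_1,\dots,Z_n,\tilde S)$.

Let $q_l$ be the density of $Z$ under $P_l$. We have $q_0(z)\ge ce^{-|z|}$, and (7.6) gives
$$|q_1(z)-q_0(z)|\le n^{-(1+\epsilon)/2}\phi(z;x_T,M+\sigma^2).$$
Define a law $P_1'$ of $(Y,Z)$ by taking $Z\sim q_0$ and the conditional law of $Y$ given $Z$ from $P_1$. The chi-square divergence of the law of $(Y,Z)$ under $P_1$ from $P_1'$ is $o(1/n)$. We may thus replace $P_1$ by $P_1'$ for the whole sample. By (7.5), the means of $Y(1,Z)$ under $P_0$ and $P_1'$ differ by $o(n^{-1/2})$.

Under $P_0$ and $P_1'$, the laws of $(Y,Z)$ have the same $Z$-marginal, are at TV distance $o(1)$, and have densities at least $ce^{-C|z|}$. Both therefore contain, with a fixed weight $\pi_0\in(0,1)$, a component in which $Z$ is standard normal and $Y$ is an independent fair coin. Generate the two samples with the same set $I$ of indices assigned to this component. Outside $I$, couple the observations independently over $i$ so that the covariates agree and $P(Y_i^0\ne Y_i^1)=o(1)$. Then
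$$D=\sum_{i\notin I}(Y_i^1-Y_i^0)(1,Z_i)^T$$
has mean $o(\sqrt n)$ and covariance $o(n)$, so $D=o_p(\sqrt n)$.

Condition on $I$ and on the observations outside $I$. The two laws of $(Z_1,\dots,Z_n,\tilde S)$ then differ only by a translation of $\tilde S$ by $D$. Since $|I|/n\to\pi_0$ in probability, Lemma 7.5 completes the proof. ∎

*Proof of Theorem 5.1(ii).* Conditions C1 and C2 hold with common constants on $\mathcal P_n$. When $\Lambda_0\sigma^2\le s_0$, the result follows from Theorem 4.1 and (3.2). So assume that $\sigma$ is bounded below, and put
$$l=\log n,\quad T=T_n\asymp\sqrt l,\quad R=l^2,\quad k=\lceil l^3\rceil,\quad L=l^5,\quad t_0=L^{-3}.$$
We show that $S$ and the first $k$ sample moments of $Z$ suffice for estimation, and then that the report determines them.

*Step 1: estimation from moments.* Let $h^\dagger=\sum_{|j|\le T-1}h_{j,-\sigma^2}$, and for any data set define
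$$\Phi_{\mathbf D}(\theta)=\frac Sn-\frac1n\sum_{i=1}^nh^\dagger(Z_i;\theta).$$
Take $d'<d_1<d$. By Lemma 7.2, $Eh^\dagger(Z;\theta)=Eh(X;\theta)+O(e^{-d_1T})$, and $\|h^\dagger(z;\theta)\|\le C(1+|z|)T\sqrt ne^{-d_1T}$ for real $z$. By the mean value argument used for (7.1), $\Phi_{\mathbf D}$ is within $O_p(e^{-d'T})$ of the expected error-free score, uniformly on a complex ball about $\theta_*$. By Lemma 7.1, the zero near $\theta_*$ of any $\Phi_{\mathbf D'}$ with $\|\Phi_{\mathbf D'}-\Phi_{\mathbf D}\|_\infty=O(1/n)$ has the required accuracy.

Suppose that $\mathbf D$ and $\mathbf D'$ have size $n$ and covariates in $[-R,R]$. Let $\mu$ be the difference of their empirical covariate distributions, and put $\mu_j=\int z^jd\mu$. The function $h^\dagger$ is entire in $z$. Integration by parts in the definition of $k_{j,v}$, with $|\omega|\le T$, bounds it by $e^{CRT}$ on $|z|\le2R$. Its $j$th Taylor coefficient is thus at most $e^{CRT}(2R)^{-j}$. As $RT=o(k)$, we have $\|\Phi_{\mathbf D'}-\Phi_{\mathbf D}\|_\infty=O(1/n)$ whenever
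$$\|S-S'\|\le1,\qquad\max_{j\le k}|\mu_j|\le2^{-k}. \tag{7.7}$$

*Step 2: the rule.* Let $K=\lfloor L^2/20\rfloor$, and use the grid $\lambda_i\sigma^2=1/t_i$ with $t_i=t_0(1+i/K)/8$, $i=1,\dots,K$. Enumerate the data sets of size $n$ with binary responses and rational covariates in $[-R,R]$. Take the first, $\mathbf D'$, whose EX curve is within $2e^{-L^2}$ of the report on the grid. Output the slope of the zero of $\Phi_{\mathbf D'}$ near $\theta_*$, or an arbitrary value if either object does not exist. By continuity, $\mathbf D'$ exists when $\max|Z_i|\le R$. It remains to prove (7.7).

Put $a_0=H^{-1}(\bar Y)$ and $\gamma_0=(\overline{YZ}-\bar Y\bar Z)/H'(a_0)$. With probability tending to one, uniformly over $\mathcal P_n$, Lemma 7.3(ii) holds, $\max|Z_i|\le R$, $|\bar Z|+|a_0|\le C$, and $c\le|\gamma_0|\le C$. The last property holds because $|\operatorname{cov}(Y,X)|\ge c$.

Furthermore, $H^{(j)}$ is a polynomial of degree $j+1$ in $H$ with integer coefficients. The atoms of $\bar Y$ have mass $O(n^{-1/2})$, so with probability $1-O(k^2n^{-1/2})$ it is not a root of any of the first $k$ of these polynomials. Since $n\bar Y$ is an integer, we then have
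$$|H^{(j)}(a_0)|\ge n^{-j-1},\qquad1\le j\le k. \tag{7.8}$$
We work on the intersection of these events.

*Step 3: the curve at large $\lambda$.* Let $\xi_L=\xi1\{|\xi|\le L\}$, and define
$$\tilde h(z;t,a,\gamma)=E\big(H(w),\ zH(w)+\gamma H'(w)\big)^T,\qquad w=a+t\gamma z+\gamma\sqrt t\,\xi_L .$$
For real arguments with $t>0$, $|z|\le R$ and bounded $\gamma$, Gaussian integration by parts gives
$$\tilde h(z;t,a,\gamma)=Eh\big(z+\xi/\sqrt t;(a,t\gamma)^T\big)+O(Re^{-L^2/2}). \tag{7.9}$$
The function $\tilde h$ is even in $\sqrt t$. It is therefore holomorphic for $|t|\le t_0$ and $(a,\gamma)$ within distance one of $(a_0,\gamma_0)$. There it differs from its value at $t=0$ by $O(RL^{-1/2})=o(1)$.

At $t=0$, the equation $\sum_i\tilde h(Z_i;t,a,\gamma)=S$ has the solution $(a_0,\gamma_0)$. After division by $n$, its Jacobian is bounded and triangular, with diagonal entries $H'(a_0)$. Lemma 7.1 gives a bounded holomorphic solution $(a(t),\gamma(t))$ on $|t|\le t_0$, real for $t>0$. Define
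$$\mathcal G(t)=\frac{S-S'}n-\int\tilde h(z;t,a(t),\gamma(t))\,d\mu(z).$$
This function is holomorphic with norm at most $CR$ on $|t|\le t_0$.

By (7.9), the interior point $(a(t_i),t_i\gamma(t_i))^T$ of $\Theta$ maximizes (2.2) for $\mathbf D$ after $S$ is changed by $O(nRe^{-L^2/2})$. By Lemma 7.3(ii) and the choice of $\mathbf D'$, it is within $e^{-0.4L^2}$ of the EX estimate for $\mathbf D'$. The latter is therefore interior and solves its score equation, whose normalized derivative is $O(R^2+1/t_i)$. Using (7.9) again, we obtain $\|\mathcal G(t_i)\|\le e^{-L^2/3}$.

On $|t|\le t_0/8$, the calculation in (3.2) bounds the polynomial interpolating $\mathcal G$ at the $t_i$ by $(6e)^Ke^{-L^2/3}$. The contour formula for the interpolation remainder, taken on $|t|=t_0$, bounds the remainder by $CR2^{-K}$. So $\|\mathcal G\|\le e^{-cL^2}$ on the smaller disc. After decreasing $c$, the same bound holds for its Taylor coefficients of order at most $k$.

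*Step 4: recovery of the moments.* The first coordinate of $\mathcal G$ is a constant minus $\sum_{j\ge1}\mu_jt^jg_j(t)$, where
$$g_j(t)=\frac{\gamma(t)^j}{j!}EH^{(j)}\big(a(t)+\gamma(t)\sqrt t\,\xi_L\big).$$
We have $|g_j|\le C^j$ on $|t|\le t_0$. Hence, for $i\le j\le k$, the coefficient of $t^{j-i}$ in $g_i$ is at most $n^k$ in modulus. By (7.8), $|g_j(0)|\ge n^{-3k}$ for $j\le k$. Comparing coefficients of $t^j$ gives
$$|\mu_j|\le n^{3k}\Big(e^{-cL^2}+n^k\sum_{1\le i<j}|\mu_i|\Big).$$
By induction, $|\mu_j|\le n^{5k^2}e^{-cL^2}\le2^{-k}$, since $k^2\log n=O(l^7)$ and $L^2=l^{10}$. Finally, $\mathcal G(0)=(S-S')/n-(0,H(a_0)\mu_1)^T$, so $\|S-S'\|\le1$. This proves (7.7). ∎

*Proof of Theorem 5.2.* Take $t>0$ with $dt+\kappa^2t^2/2>1/2$. The infimum of such $t$ is $e(\kappa)/d$. Apply Lemma 7.4 with $T=t\log n$, $M=1$, and a small $\epsilon_1$ in place of $\epsilon$. The slopes differ by a quantity of order $n^{-(d+\epsilon_1)t}$, which exceeds $2n^{-e(\kappa)-\epsilon}$ for suitable $t$ and $\epsilon_1$. As before, it suffices to show that the inputs of the rule under $P_0$ and $P_1$ can be at TV distance $o(1)$.

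Consider a pseudo-data set $(Y_i,W_i)_{i=1}^n$ with total error variance $s=(1+\lambda)\sigma^2$. Let $\theta(s)$ maximize its expected log-likelihood under $P_0$. This is a continuous function of $s$ with $\theta(0)=\theta_*$, and its slope is never zero because $\operatorname{cov}(Y,X)\ne0$. On the bounded range of $s$, it stays in the interior of $\Theta$.

By (7.5), the expected score at $\theta(s)$ under $P_1$ is $-\int h(w;\theta(s))\nu_s(w)dw$. By (7.6), this is $O(1/n)$ when $s\ge C_1/\log n$ for a large constant $C_1$. The remaining case, $\sigma^2\le s<C_1/\log n$, arises only for finite $\kappa$. There $\theta(s)\to\theta_*$ and $T^{(s)}/T\to1$, and moving the contour to $\operatorname{Im}w=d_1<d$ gives the bound
$$Ce^{-d_1T^{(s)}-\sigma^2TT^{(s)}/2}=n^{-d_1t-\kappa^2t^2/2+o(1)}.$$
With $d_1$ close to $d$, the expected score is thus $O(n^{-1/2-c})$, uniformly in $s$.

The two laws of $(Y,X)$ are at TV distance $O(n^{-\epsilon_1t})$. Couple them optimally and independently over $i$, and use the same measurement errors and pseudo-errors in both models. Let $\hat\Psi^0,\hat\Psi^1$ be the average scores and $\hat\theta^0,\hat\theta^1$ the fits. All moments of the covariates are bounded, so the Cauchy–Schwarz inequality gives the following bounds in $L_2$:

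- $\hat\Psi^0(\theta(s))=O(n^{-1/2})$;
- $(\hat\Psi^1-\hat\Psi^0)(\theta(s))=O(n^{-1/2-c})$;
- the Lipschitz constant of $\hat\Psi^1-\hat\Psi^0$ is $O(n^{-c})$, being at most $n^{-1}\sum(2+|W_i^0|^2+|W_i^1|^2)$ with the sum over pairs that disagree.

Apply Lemma 7.3(i) and (7.4), first with $\ell'=0$ and $\hat\theta'=\theta(s)$, and then to the two log-likelihoods. Since $\Theta$ is bounded, there is $c_1>0$ such that, uniformly in $s$,
$$E\|\hat\theta^0-\theta(s)\|\le Cn^{-1/2},\qquad E\|\hat\theta^1-\hat\theta^0\|\le Cn^{-1/2-c_1}. \tag{7.10}$$

In case (b), Jensen's inequality transfers the second bound to the averaged fits, including the conditional expectations when $B=\infty$. Since $K\le n^{o(1)}$, the two curves are within $\tau_n$ with probability tending to one. Under $P_0$, report the exact curve. Under $P_1$, report the coupled $P_0$ curve whenever it is within tolerance, and the exact curve otherwise. This proves case (b).

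In case (a), index the fits by $j=0,\dots,N$, where $N=KB\le n^{o(1)}$ and $j=0$ is the naive fit. Let $u_j,u_j'$ be independent $N(0,r_n^2)$ variables with $r_n=n^{-1/2-c_1/2}$. Replace each covariate $W_{ij}$ of the $j$th data set by $(W_{ij}-u_j)/(1+u_j')$. We show that this modification is undetectable, and that it hides the difference between the models.

Given the latent pairs $(Y_i,X_i)$, the rows $(W_{i0},\dots,W_{iN})$ are independent $N(X_i\mathbf 1,\Sigma)$ vectors, where
$$\Sigma=\sigma^2\{\mathbf 1\mathbf 1^T+\operatorname{diag}(0,\lambda_{(1)},\dots,\lambda_{(N)})\}$$
and $\lambda_{(j)}$ is the level of the $j$th data set. Since $w^T\Sigma^{-1}w=\sigma^{-2}\{w_0^2+\sum_{j\ge1}(w_j-w_0)^2/\lambda_{(j)}\}$, both $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are at most $n^{o(1)}$. With probability tending to one, all $|u_j|,|u_j'|$ are at most $r_n\log n$. Given such values, the Kullback–Leibler divergence between the modified and original normal laws is at most
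$$n^{o(1)}r_n^2\sum_{i=1}^n(1+X_i^2)=o_p(1).$$
By Pinsker's inequality, the modification changes the joint law of the fits by $o(1)$ in TV under either model.

By (7.10), with probability tending to one all fits are within $o(1)$ of the corresponding $\theta(s)$. They are then interior, with slopes $\hat\beta_j$ bounded away from zero. By affine equivariance of maximum likelihood, the modified fits are $\hat\theta_j+\hat\beta_j(u_j,u_j')^T$, again with probability tending to one. Given the original fits, these vectors are independent $N(\hat\theta_j,\hat\beta_j^2r_n^2I)$. The TV distance between their conditional laws in the two models is therefore at most
$$\frac C{r_n}\sum_{j=0}^N\|\hat\theta_j^1-\hat\theta_j^0\|=O_p(Nn^{-c_1/2})=o_p(1).$$
The triangle inequality proves case (a). ∎
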